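# Near-Optimal Private Convex Optimization with Value Clipping and No Regularity Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Utility bounds for differentially private SGD grow polynomially with the distance to the solution and with a Lipschitz, smoothness or moment constant. Fang, Li, Fan and Li (2023) proposed to control sensitivity through loss values, but their value clipping needs known growth constants and has no utility guarantee. We show that loss values alone suffice for *all* nonnegative convex losses on $\mathbb R^d$.

Our algorithm runs in polynomial time and satisfies $\rho$-concentrated differential privacy. It brings the empirical risk, clipped at any chosen level $C$, below the optimum plus $\widetilde O\big(Cd^{3/2}\sqrt{\log(R/r)}/(n\sqrt\rho)\big)$. Here $R$ is the search radius and $r$ is the resolution at which the optimum is measured. No regularity constant appears.

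Once $\log(R/r)$ exceeds a polylogarithmic threshold, we prove a nearly matching lower bound for every method that makes polynomially many local oracle queries and obtains its privacy by composition. As a by-product, the number of constraints violated by an efficient private solver for homogeneous linear programs falls from about $d^2/\epsilon$ to about $d^{3/2}/\epsilon$.

## 1 Introduction

The classical theory of private empirical risk minimization treats Lipschitz losses on a bounded domain (Bassily et al., 2014). Basic problems such as least squares and Poisson regression have neither property. Fang et al. (2023) showed that DP-SGD with gradient clipping still converges on unconstrained problems if the losses are smooth and the gradient noise has light tails. They also introduced *value clipping*, which limits an example's influence using its loss value.

Their work leaves three issues open. The utility bound is polynomial in the distance to the solution, so the size of the domain remains in the rate. Value clipping needs growth constants derived by hand for each model, and its convergence is not analyzed. Finally, no lower bound is given.

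We ask what loss values can achieve when nothing is assumed beyond convexity and nonnegativity. The ordinary excess risk cannot be controlled, because a private algorithm must sometimes misfit a few examples and their losses may be arbitrarily large. We therefore evaluate the output by the *clipped risk*

$$f^C(w)=\frac1n\sum_{i=1}^n\min\{f_i(w),C\}.$$

In other words, the algorithm may give up on an example at price $C$. The function $f^C$ is nonconvex and can be flat on nearly all of the search region. The exponential mechanism handles it by exhaustive search. We handle it in polynomial time.

**Table 1:** Error bounds up to logarithms of $n$, $d$ and $1/\delta$. Here $\Lambda=\log(R/r)$.

| Method | Losses | Criterion | Error | Time |
|---|---|---|---|---|
| Bassily et al. (2014) | convex, $G$-Lipschitz | risk | $GR\sqrt d/(n\epsilon)$ | polynomial |
| Fang et al. (2023) | convex, smooth, light tails | risk | $\mathrm{poly}(R)\sqrt d/(n\epsilon)$ | polynomial |
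| Exponential mechanism | arbitrary | clipped risk | $Cd\Lambda/(n\epsilon)$ | exponential |
| Ene et al. (2025) | feasible linear inequalities | fraction violated | $d^2\sqrt\Lambda/(n\epsilon)$ | polynomial |
| **This paper** | **convex** | clipped risk | $Cd^{3/2}\sqrt\Lambda/(n\epsilon)$ | polynomial |

Our contributions are as follows.

- We give a private ellipsoid method that attains the last row of Table 1 (Theorem 4.3). To our knowledge, it is the first efficient private algorithm for general convex losses whose error depends on the scale and conditioning of the problem only through a logarithm.
- We implement the method by clipping differences of loss values (Theorem 5.1). The losses are black boxes, and no gradient or growth constant is needed.
- We show that the factor $\sqrt\Lambda$ is necessary for every algorithm with concentrated privacy (Proposition 6.1). The factor $d^{3/2}$ is necessary for composition-based methods with polynomially many queries, even if they see gradients and Hessians (Theorem 6.3).

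## 2 Related work

The Lipschitz assumption has been relaxed to moment conditions by Das et al. (2023), Asi et al. (2024) and Lowy (2026), among others. For general convex losses these rates are polynomial in the diameter. Under interpolation and quadratic growth, Asi et al. (2022) obtain much faster rates, at a sample size polynomial in the condition number.

Logarithmic dependence on scale is known for particular problems, including Gaussian covariance estimation (Kamath et al., 2019) and the geometric median (Haghifam et al., 2024). The closest results concern private linear programming. Kaplan et al. (2025) gave an efficient solver that violates few constraints. Ene et al. (2025) reduced their number to $\widetilde O(d^2\sqrt{\log(1/\mu)}/\epsilon)$ for homogeneous systems with margin $\mu$.

Our update is a small-step form of the ellipsoid method (see Grötschel et al., 1988). Its potential resembles those of the online Newton step (Hazan et al., 2007) and the bandit method of Lattimore and György (2023), where the exponent $3/2$ also occurs. Clipped differences of loss values were used for privacy by Zhang et al. (2024), in a fixed geometry and under smoothness.

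Our hard instance places a chain of hidden directions (Nemirovski, 1994) behind linear constraints, as Marsden et al. (2022) did for memory lower bounds. Here a query needs to satisfy only one example's constraint to make progress, which calls for a different argument.

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $x_+=\max\{x,0\}$. The symbol $\nabla f_i$ denotes a measurable choice of subgradient. Running times count real arithmetic operations and loss evaluations.

We study

$$\min_{w\in\mathbb R^d}\ f(w):=\frac1n\sum_{i=1}^n f_i(w),\qquad f_i:\mathbb R^d\to[0,\infty)\ \text{convex}.\tag{P}$$

The user chooses a level $C>0$ and radii $R\ge 3r>0$. Put

$$\Gamma=64dC,\qquad \Lambda=\log(R/r),\qquad \mathrm{OPT}=\min_{\|u\|\le R-r}\ \max_{\|w-u\|\le r}f^\Gamma(w).$$

Since $f^\Gamma\le f$, the benchmark is at most the best risk that holds throughout a ball of radius $r$. Only $\sqrt\Lambda$ enters our bounds, so $R$ can be very large and $r$ very small.

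**Definition 3.1** (Bun and Steinke, 2016). An algorithm is $\rho$-zCDP if its output laws on any two datasets differing in one loss have Rényi divergence $D_q\le q\rho$ for all $q>1$.

We use the following facts from that paper.

- Adding $\mathcal N(0,\sigma^2I)$ to a statistic of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.
- Rényi divergence bounds add under adaptive composition.
- Changing $B$ losses multiplies $\rho$ by at most $B^2$.
- $\epsilon$-DP implies $(\epsilon^2/2)$-zCDP.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

In particular, $\rho=\epsilon^2/(9\log(1/\delta))$ gives $(\epsilon,\delta)$-DP for $\epsilon\le1$ and $\delta\le1/2$. We assume this range whenever we mention $(\epsilon,\delta)$.

Algorithm 1 maintains an ellipsoid $\{w+Av:\|v\|\le1\}$. It calls a *clipping rule*, which maps a single loss $f_i$, the pair $(w,A)$ and fresh public randomness to a vector $g_i$ and a matrix $H_i$ with $\|g_i\|\le1$ and $\|H_i\|_F\le1$. For a failure probability $\beta\in(0,1)$, set

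$$T=\lceil n^2\rho\rceil,\qquad \sigma^2=\frac{8T}{n^2\rho},\qquad \ell=\log\frac{10T}{\beta},\qquad \eta=\frac1\sigma\sqrt{\frac{\Lambda}{(d+\ell)T}}.\tag{1}$$

---

**Algorithm 1** Private ellipsoid method

All $\xi_t\in\mathbb R^d$ and $Z_t\in\mathbb R^{d\times d}$ have independent standard Gaussian entries.

1. Set $A_0=4RI$ and $w^{(0)}=-\eta\sigma A_0\xi_{-1}$.
2. For $t=0,\dots,T-1$:
   - Apply the clipping rule at $(w^{(t)},A_t)$ to obtain $(g_i,H_i)$ for every $i$.
   - Release $\hat g_t=\frac1n\sum_i g_i+\sigma\xi_t$ and $\hat H_t=\frac1n\sum_iH_i+\sigma Z_t$.
   - Set $A_{t+1}=A_t(I+\eta\hat H_t)^{-1}$ and $w^{(t+1)}=w^{(t)}-\eta A_{t+1}\hat g_t$.
3. Return $w_{\rm priv}=w^{(t)}$, where $t<T$ is drawn with probability proportional to $\exp\big(-n\sqrt\rho\,f^C(w^{(t)})/(2C)\big)$.

---

The inverses exist almost surely.

**Proposition 3.2.** *With any clipping rule, Algorithm 1 is $\rho$-zCDP. This does not require convexity.*

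*Proof.* Each released pair has sensitivity at most $2\sqrt2/n$, so the loop costs $4T/(n\sigma)^2=\rho/2$. The last step is a $\sqrt\rho$-DP exponential mechanism (McSherry and Talwar, 2007), which costs another $\rho/2$. ∎

## 4 Main theoretical results

All our clipping rules have the same form. Given $a\in\mathbb R^d$ and vectors $b,b'$ of norm at most one, let

$$\omega=\min\{1,(4\|a\|-2)_+\},\qquad g=(1-\omega)a+\frac\omega4b,\qquad H=\frac\omega4\Big(bb'^\top-\frac{\langle b,b'\rangle}{2d}I\Big).\tag{2}$$

Then $\|g\|\le1$ and $\|H\|_F\le1$. We call the rule *exact* if both of the following hold:

- $a=A^\top\nabla f_i(w)/\Gamma$.
- When $a\ne0$, the vectors $b,b'$ are independent with common mean $\kappa a/\|a\|$, for some $\kappa\in[1/\sqrt2,1]$.

The simplest choice is $b=b'=a/\|a\|$. Section 5 replaces subgradients by loss values.

---

**Proof sketch.**

- A loss with a small gradient in the current geometry contributes an ordinary subgradient step.
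- A loss with a large gradient shrinks the ellipsoid along that gradient. The lost volume pays for the price $C$ of giving up on the example.
- Until some iterate is good, most of the benchmark ball stays inside the ellipsoid. The volume cannot keep falling, so a good iterate must occur.

---

The first two points are contained in one inequality.

**Proposition 4.1.** *Let $\bar g,\bar H$ be the expectations of $g,H$ under an exact rule. Then $\operatorname{tr}\bar H\ge0$, and for all $\|v\|\le1$,*

$$\langle v,\bar g+\bar Hv\rangle\le\frac{\min\{f_i(w+Av),\Gamma\}-\min\{f_i(w),C\}}{\Gamma}+\frac{\operatorname{tr}\bar H}{d}\Big(\frac14-\|v\|^2\Big).\tag{3}$$

The last term is nonpositive near the boundary of the ellipsoid, which keeps the benchmark inside.

**Proposition 4.2.** *Let $\gamma=3200\,d\sqrt{8(d+\ell)\Lambda}/(n\sqrt\rho)$. With an exact rule, with probability at least $1-8Te^{-\ell}$, some $t<T$ satisfies $f^C(w^{(t)})\le\mathrm{OPT}+\gamma C$.*

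**Theorem 4.3.** *For all nonnegative convex losses, Algorithm 1 with an exact rule is $\rho$-zCDP and, with probability at least $1-0.9\beta$, satisfies*

$$f^C(w_{\rm priv})\le\mathrm{OPT}+O\left(C\,\frac{d\sqrt{(d+\ell)\Lambda}+\ell}{n\sqrt\rho}\right).\tag{4}$$

*The hidden constant is absolute. If $d\ge\ell$, the error is $O(Cd^{3/2}\sqrt\Lambda/(n\sqrt\rho))$.*

We record two consequences.

**Corollary 4.4** (Smooth unconstrained problems). *Suppose that $f$ in (P) is $L$-smooth, with minimum $f^*$ attained at a point of norm at most $D$. There is a polynomial-time $(\epsilon,\delta)$-DP algorithm that, with probability $1-\beta$, achieves*

$$f^C(w_{\rm priv})\le f^*+\widetilde O\left(\frac{Cd^{3/2}\sqrt{\log(2+LD^2/C)}}{n\epsilon}\right).$$

*Here $\widetilde O$ hides logarithms of $n$, $1/\beta$ and $1/\delta$.*

*Proof.* Take $r=\sqrt{C/(Ln)}$ and $R=D+3r$. Then $\mathrm{OPT}\le f^*+C/(2n)$. ∎

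**Corollary 4.5** (Linear programming). *Let $c_1,\dots,c_n$ be private unit vectors. Suppose some unit vector $x$ has $\langle c_i,x\rangle\ge\mu$ for all but $k$ indices, where $\mu\in(0,1]$ is known. There is a polynomial-time $(\epsilon,\delta)$-DP algorithm that, with probability $1-\beta$, finds $w$ with $\langle c_i,w\rangle>0$ for all but*

$$64dk+\widetilde O\big(d^{3/2}\sqrt{\log(3/\mu)}/\epsilon\big)$$

*indices.*

*Proof.* Take $f_i(w)=(1-\langle c_i,w\rangle)_+$, $C=r=1$ and $R=3/\mu$. On the unit ball around $2x/\mu$, at most $k$ losses are nonzero, so $\mathrm{OPT}\le64dk/n$. Every violated constraint contributes $1/n$ to $f^C$. ∎

**Remark 4.1.** Corollary 4.4 makes no tail assumption, and $D$ appears only under a logarithm. On small, well-scaled domains, the $\sqrt d$ rates in Table 1 remain better, and they control the unclipped risk.

## 5 Value clipping

Fang et al. (2023) use one value of each loss together with a known growth inequality. Our rule uses $2d+1$ values and needs no such inequality.

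---

**Algorithm 2** Black-box value clipping at $(w,A)$

1. Draw two independent uniformly random orthonormal bases $(e_j)$ and $(e_j')$, shared by all examples. Put $\tau=\eta\sigma e^{-\ell}/(8d)$.
2. For example $i$, compute
$$D_j=\frac{f_i(w+\tau Ae_j)-f_i(w)}{\tau\Gamma},\qquad D_j'=\frac{f_i(w+\tau Ae_j')-f_i(w)}{\tau\Gamma}.$$
3. With $\operatorname{clip}$ denoting projection onto $[-1,1]$, set
$$a=\sum_j\operatorname{clip}(D_j)e_j,\qquad b=\frac1{\sqrt d}\sum_j\operatorname{sign}(D_j)e_j,\qquad b'=\frac1{\sqrt d}\sum_j\operatorname{sign}(D'_j)e'_j.$$
4. Return $(g_i,H_i)$ as in (2).

---

**Theorem 5.1.** *For all nonnegative convex losses, Algorithm 1 with Algorithm 2 is $\rho$-zCDP and satisfies (4) with probability at least $1-\beta$. It evaluates each loss $(2d+1)T$ times and uses $O(T(nd^2+d^3))$ further operations.*

Finite differences usually need a smoothness bound to set their radius. Here $\tau$ does not depend on the losses. The clipped slope of a convex function is monotone and bounded along every line, so it can change appreciably at only a few places. The privacy noise makes the iterate unlikely to land near one of them (Lemma A.3).

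## 6 Lower bounds

Throughout this section $\rho\le1$ and $n\ge d$, and $c,c'$ are positive absolute constants. A packing argument shows that the dependence on $\Lambda$ is necessary.

**Proposition 6.1.** *Suppose $\Lambda\ge12+\log d$. For every $\rho$-zCDP algorithm there is an instance with $\mathrm{OPT}=0$ on which, with probability at least $1/2$,*

$$f^C(w_{\rm priv})\ge c\,C\min\Big\{1,\frac{d\sqrt\Lambda}{n\sqrt\rho}\Big\}.$$

Since $C$ is arbitrary and $f\ge f^C$, this also shows that no finite worst-case bound holds for the unclipped risk.

We now account for the remaining factor $\sqrt d$. An oracle is *local* if its answer about $f_i$ at $w$ is the same for any two losses that agree near $w$. Values, subdifferentials and Hessians are examples.

**Definition 6.2.** A *$(Q,\rho)$-oracle method* has fixed budgets $\rho_t\ge0$ with $\sum_{t=1}^Q\rho_t\le\rho$, and a public random seed $y_0$. In round $t$ it does the following.

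1. It computes a point $w_t$ from the messages $y_0,\dots,y_{t-1}$.
2. It queries a local oracle for every loss at $w_t$.
3. It draws a message $y_t$ from the earlier messages and all oracle answers so far. For each fixed sequence of earlier messages, this step is $\rho_t$-zCDP.

The output is $w_Q$.

This class includes full-batch private gradient descent with gradient or value clipping, along with its adaptive, preconditioned and second-order variants. The noise need not be Gaussian. Our algorithm belongs to the class with $Q=(2d+1)T+1$.

**Theorem 6.3.** *Suppose $d\ge1200$ and $\Lambda\ge c'\log d\cdot\log(dQ)$. For every $(Q,\rho)$-oracle method there is an instance with $\mathrm{OPT}=0$ on which, with probability at least $1/2$,*

$$f^C(w_Q)\ge c\,C\min\left\{1,\frac{d^{3/2}}{n\sqrt\rho}\sqrt{\frac{\Lambda}{\log d}}\right\}.$$

**Remark 6.1.** In this range, and for $d\ge\ell$, Theorems 5.1 and 6.3 agree up to a factor $O(\sqrt{\log d})$. Access to gradients or Hessians can therefore improve on value clipping by at most that factor.

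**Remark 6.2.** A restriction on $Q$ is needed. The exponential mechanism on an $r$-net is an oracle method with $Q=e^{O(d\Lambda)}$ and error $O(Cd\Lambda/(n\sqrt\rho))$. For polylogarithmic $\Lambda$, limiting the method to polynomially many queries thus costs a factor $\widetilde\Theta(\sqrt d)$.

## 7 Conclusion and future work

Clipped loss values suffice to optimize arbitrary nonnegative convex losses privately, and they attain nearly the best clipped risk available to composition-based oracle methods. Our results are theoretical. We have not optimized the constants or the iteration count.

Two questions remain open. Theorem 6.3 does not cover algorithms that read an explicit description of the losses or keep their queries secret, and such algorithms might achieve the factor $d$ in polynomial time. Our lower bounds are also stated for zCDP, and approximate differential privacy may allow a milder dependence on $R/r$.

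## Appendix A: Lemmas

### A.1 Standard facts

**Lemma A.1.**

1. *For standard Gaussian $\xi\in\mathbb R^d$ and $Z\in\mathbb R^{d\times d}$, each of the bounds $\|\xi\|\le\sqrt{3(d+\ell)}$ and $\|Z\|\le2\sqrt d+\sqrt{2\ell}$ fails with probability at most $e^{-\ell}$.*
2. *If $X\in\mathbb R^{d\times d}$ and $\|X\|\le1/2$, then $\log|\det(I+X)|\ge\operatorname{tr}X-d\|X\|^2$.*
3. *For probability measures $\mathbb P,\mathbb P'$ and any event $E$, we have $\mathbb P(E)^2\le e^{D_2(\mathbb P\|\mathbb P')}\,\mathbb P'(E)$.*

Part 1 is Gaussian concentration. Part 2 follows by applying $|\log(1+z)-z|\le|z|^2$ to the eigenvalues. Part 3 is the Cauchy–Schwarz inequality.

**Lemma A.2.** *Let $M_t$ be martingale differences with $\mathbb E[e^{\lambda M_t}\mid\mathcal F_t]\le e^{3\lambda^2\eta^2\sigma^2}$ for all $\lambda$. For each fixed $s$, with probability at least $1-e^{-\ell}$,*

$$\sum_{j=s}^{t-1}M_j\le\frac18+24\ell\eta^2\sigma^2(t-s)\qquad\text{for all }t\ge s.$$

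*Proof.* Apply the maximal inequality to the nonnegative supermartingale $\exp\sum_{j=s}^{t-1}(\lambda M_j-3\lambda^2\eta^2\sigma^2)$ with $\lambda=8\ell$. ∎

### A.2 Finite differences without smoothness

**Lemma A.3.** *Let $h:\mathbb R^d\to\mathbb R$ be convex, $e$ a unit vector and $\chi:\mathbb R\to[-1,1]$ nondecreasing. If $x\sim\mathcal N(0,s^2I)$, then*

$$\mathbb E\left|\chi\Big(\frac{h(x+\tau e)-h(x)}\tau\Big)-\chi(\langle\nabla h(x),e\rangle)\right|\le\frac\tau s.$$

*Proof.* Put $\varphi(x)=\chi(\langle\nabla h(x),e\rangle)$. By convexity, the first term lies between $\varphi(x)$ and $\varphi(x+\tau e)$. The expectation is therefore at most $\mathbb E\varphi(x+\tau e)-\mathbb E\varphi(x)$. This is at most twice the total variation distance between the two Gaussian laws, and hence at most $\tau/s$. ∎

### A.3 A determinant inequality

Fix $\alpha>0$. For a matrix $P$ with $k$ rows, define

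$$V(P)=\tfrac12\log\det(I+PP^\top/\alpha^2).$$

**Lemma A.4.** *Let $k\ge3$ and $m\le k$, and fix $P\in\mathbb R^{k\times m}$. Let $X\in\mathbb R^{m\times k}$ have independent uniformly random unit rows. There is a random variable $Y=Y(P,X)$ with $\mathbb E\,Y^{-1/2}\le k^m$ such that*

$$V([P,P'])\ge V(P)+V(P')-m\log(4m)+\log Y$$

*for every $P'\in\mathbb R^{k\times m}$ for which all entries of $XP'$ lie in $[-2\alpha,2\alpha]$.*

*Proof.* Rescale so that $\alpha=1$, and put $\Sigma=I+P'P'^\top$. Then $X\Sigma X^\top\preceq(m+4m^2)I$, so $\Sigma^{-1}\succeq X^\top X/(5m^2)$. Hence

$$e^{2V([P,P'])}=\det\Sigma\cdot\det(I+P^\top\Sigma^{-1}P)\ge e^{2V(P')}(5m^2)^{-m}\det(I+P^\top X^\top XP).$$

Let $s_1,\dots,s_{m'}$ be the singular values of $P$ that are at least one, and let the columns of $O$ be their left singular vectors. Let $X'$ consist of the first $m'$ rows of $X$. Put $Y=|\det(X'O)|$, with $Y=1$ if $m'=0$.

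For a positive semidefinite matrix $M$, the number $\det(I+M)$ is at least every principal minor of $M$. Applying this in the basis of right singular vectors, and then the Cauchy–Binet formula, gives

$$\det(I+P^\top X^\top XP)\ge Y^2\prod_{i\le m'}s_i^2\ge Y^2\,2^{-m}e^{2V(P)}.$$

The inequality follows because $10m^2\le(4m)^2$.

It remains to bound the moment. The number $Y$ is the product of the distances of the rows of $X'O$ from the span of the preceding rows. Each distance is at least $|\langle x,e\rangle|$, where $x$ is the new row of $X$ and $e$ is a unit vector determined by the earlier rows. For a standard Gaussian $G\in\mathbb R^k$,

$$\mathbb E|\langle x,e\rangle|^{-1/2}=\frac{\mathbb E|G_1|^{-1/2}}{\mathbb E\|G\|^{-1/2}}\le2k^{1/4}\le k.$$

Conditioning on one row at a time completes the proof. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Proposition 4.1

Put $u=w+Av$. Convexity gives $\langle a,v\rangle\le(f_i(u)-f_i(w))/\Gamma$.

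Both sides of (3) are affine in $\omega$. Also, $\omega<1$ implies $\|a\|\le3/4$, and $\omega>0$ implies $\|a\|\ge1/2$. It therefore suffices to check two cases.

*Case $\omega=0$ and $\|a\|\le3/4$.* Here $\bar H=0$ and the left side is $\langle a,v\rangle$. If $f_i(u)\le\Gamma$, convexity gives (3). Otherwise $\langle a,v\rangle\le3/4\le(\Gamma-C)/\Gamma$, which also gives (3).

*Case $\omega=1$ and $\|a\|\ge1/2$.* Put $y=\kappa\langle a,v\rangle/\|a\|\in[-1,1]$. By independence, $\operatorname{tr}\bar H=\kappa^2/8$ and

$$\langle v,\bar g+\bar Hv\rangle=\frac{y(1+y)}4-\frac{\operatorname{tr}\bar H}d\|v\|^2.$$

Since $f_i\ge0$,

$$\frac{y(1+y)}4\le\frac{y_+}2\le\min\{\langle a,v\rangle_+,1\}\le\frac{\min\{f_i(u),\Gamma\}}\Gamma.$$

Finally, $\operatorname{tr}\bar H/(4d)\ge1/(64d)=C/\Gamma$. Together these give (3). ∎

### B.2 Proof of Proposition 4.2

The claim is trivial if $\gamma\ge1$, so assume $\gamma<1$. Put

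$$\nu=\eta^2\sigma^2(d+\ell)=\Lambda/T.$$

From (1) and the definition of $\gamma$, we have $\sigma\ge1$, $\nu\le1/320$ and $\eta\gamma C/\Gamma=50\nu$.

Let $\mathcal U$ be a ball attaining $\mathrm{OPT}$, and let $\mathcal F_t$ be the history before iteration $t$. For $u\in\mathcal U$, define $v_t=A_t^{-1}(u-w^{(t)})$. Then

$$v_0=\frac u{4R}+\eta\sigma\xi_{-1},\qquad v_{t+1}=v_t+\eta(\hat g_t+\hat H_tv_t).$$

Define also

$$p_t=\frac1d\,\mathbb E[\operatorname{tr}\hat H_t\mid\mathcal F_t]\ge0,\qquad L_t=\frac1d\log\frac{|\det A_0|}{|\det A_t|}.$$

**Step 1: Noise bounds for the volume.** Consider the martingale difference $\eta p_t-\eta\operatorname{tr}\hat H_t/d$. It is the centered sum of a variable in $[-\eta,\eta]$ and an independent Gaussian of variance $\eta^2\sigma^2/d$. By Hoeffding's lemma, it satisfies the hypothesis of Lemma A.2.

By Lemma A.1, except with probability $e^{-\ell}$ for each $t$,

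$$\eta\|\hat H_t\|\le\eta\sigma(3\sqrt d+\sqrt{2\ell})\le\sqrt{11\nu}\le\tfrac12.$$

On this event, $L_{t+1}-L_t\ge\eta\operatorname{tr}\hat H_t/d-11\nu$. Therefore, except with probability $2Te^{-\ell}$,

$$L_T\ge\eta\sum_{t<T}p_t-35\nu T-\frac18.\tag{5}$$

**Step 2: Noise bounds for one comparator.** Fix $u\in\mathcal U$. If $\|v_t\|\le1$, let $M_t$ be $\eta\langle v_t,\hat g_t+\hat H_tv_t\rangle$ minus its conditional mean. Otherwise let $M_t=0$.

When $\|v_t\|\le1$, the vector $\xi_t+Z_tv_t$ is conditionally Gaussian with covariance $(1+\|v_t\|^2)I\preceq2I$. The non-Gaussian part of $\hat g_t+\hat H_tv_t$ has norm at most $2$. Thus $M_t$ has variance proxy at most $\eta^2(4+2\sigma^2)\le6\eta^2\sigma^2$, and Lemma A.2 applies.

Call $u$ *typical* if all of the following hold:

- $\|v_0\|\le1/2$.
- $\|v_{t+1}-v_t\|^2\le20\nu$ whenever $t<T$ and $\|v_t\|\le1$.
- $\sum_{j=s}^{t-1}M_j\le\frac18+24\nu(t-s)$ for all $0\le s<t\le T$.

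Since $(2+\sqrt6)^2\le20$, Lemmas A.1 and A.2 show that each $u$ is typical except with probability $3Te^{-\ell}$. By Fubini's theorem and Markov's inequality, typical points fill at least half of $\mathcal U$ except with probability $6Te^{-\ell}$.

Assume this event and (5), and suppose that $f^C(w^{(t)})>\mathrm{OPT}+\gamma C$ for every $t<T$. We derive a contradiction.

**Step 3: Typical points stay in the ellipsoid.** Average (3) over the examples. For typical $u$, whenever $\|v_t\|\le1$,

$$\tfrac12\|v_{t+1}\|^2-\tfrac12\|v_t\|^2\le-50\nu+\eta p_t\big(\tfrac14-\|v_t\|^2\big)+M_t+10\nu.\tag{6}$$

Suppose $t\le T$ is the first time at which $\|v_t\|>1$. Let $s-1$ be the last earlier time at which the norm is at most $1/2$. Then $\|v_s\|\le1/2+\sqrt{20\nu}\le3/4$, and the term containing $p_j$ in (6) is nonpositive for $s\le j<t$. Summing (6) gives

$$\tfrac12\|v_t\|^2\le\tfrac9{32}+\tfrac18<\tfrac12,$$

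which is impossible.

The final ellipsoid therefore contains half of $\mathcal U$. It follows that $|\det A_T|\ge r^d/2$, and so

$$L_T\le\Lambda+\log8.\tag{7}$$

**Step 4: The volume falls too far.** For any typical $u$, summing (6) over all $t<T$ yields

$$0\le\frac18+\frac\eta4\sum_{t<T}p_t-16\nu T+\frac18.$$

Hence $\eta\sum_tp_t\ge64\Lambda-1$. Now (5) gives $L_T\ge29\Lambda-9/8$, which contradicts (7) because $\Lambda\ge1$. ∎

### B.3 Proof of Theorem 4.3

Privacy is Proposition 3.2. In the last step of Algorithm 1, an iterate whose clipped risk exceeds the smallest one by more than $2C\ell/(n\sqrt\rho)$ is selected with probability at most $e^{-\ell}$. A union bound and Proposition 4.2 give (4) with probability at least $1-9Te^{-\ell}=1-0.9\beta$. ∎

## Appendix C: Proof of Theorem 5.1

Privacy is Proposition 3.2, and the operation count is immediate. For utility, consider the *ideal rule*. It replaces $D_j$ and $D'_j$ in Algorithm 2 by $\langle a^0,e_j\rangle$ and $\langle a^0,e'_j\rangle$, where $a^0=A^\top\nabla f_i(w)/\Gamma$.

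**The ideal rule is exact.** If no coordinate is clipped, then $a=a^0$. Otherwise both $a$ and $a^0$ have norm at least one, so both give $\omega=1$ and the same output in (2). For $a^0\neq0$, rotation invariance shows that the independent vectors $b,b'$ have mean $\kappa a^0/\|a^0\|$. Here

$$\kappa=\sqrt d\,\mathbb E|\theta_1|\in[\sqrt{2/\pi},1]$$

for $\theta$ uniform on the unit sphere. Theorem 4.3 therefore applies to the ideal run.

**The two runs are close in total variation.** In (2), both $\omega$ and $(1-\omega)a$ are $4$-Lipschitz in $a$. The map $M\mapsto M-\frac{\operatorname{tr}M}{2d}I$ does not increase the Frobenius norm. Writing $\Delta$ for the difference between the two rules, we obtain

$$\|\Delta g\|+\|\Delta H\|_F\le6\|\Delta a\|+\|\Delta b\|+\|\Delta b'\|.$$

In the ideal run, $w^{(t)}=\bar w-\eta\sigma A_t\xi_{t-1}$, where $\xi_{t-1}$ is independent of $\bar w$, $A_t$ and the bases of iteration $t$. Apply Lemma A.3 to $h(x)=f_i(\bar w+A_tx)/\Gamma$ along each basis vector, with $\chi=\operatorname{clip}$ and with $\chi=\operatorname{sign}$. Each of $\|\Delta a\|$, $\|\Delta b\|$ and $\|\Delta b'\|$ then has expectation at most $d\tau/(\eta\sigma)$. The right side above has expectation at most $e^{-\ell}$.

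Given the history and the bases, both releases are Gaussian with covariance $\sigma^2I$, where $\sigma\ge1$. Their total variation distance is at most the distance between their means. By the chain rule for total variation, the two runs are at distance at most $Te^{-\ell}=\beta/10$. ∎

## Appendix D: Proofs for Section 6

### D.1 Proof of Proposition 6.1

Form $d$ groups of

$$B=\min\big\{\lfloor n/d\rfloor,\lfloor\sqrt{\Lambda/(8\rho)}\rfloor\big\}\ge1$$

examples each, and give the remaining examples zero loss. Draw $\theta$ uniformly from $[0,R/(2\sqrt d)]^d$. Give every example of group $j$ the loss $(C/r)(|w_j-\theta_j|-r)_+$. Then $\mathrm{OPT}=0$.

If group $j$ is replaced by zero losses, the output is independent of $\theta_j$. Its $j$th coordinate is then within $2r$ of $\theta_j$ with probability at most $8\sqrt d\,e^{-\Lambda}\le e^{-\Lambda/2}$. By group privacy and Lemma A.1(3), this probability on the real data is at most

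$$\exp(B^2\rho-\Lambda/4)\le e^{-\Lambda/8}\le1/4.$$

By Markov's inequality, with probability at least $1/2$, half of the groups have loss at least $C$. In that case $f^C\ge CdB/(2n)$. Some fixed $\theta$ has the same property. ∎

### D.2 Proof of Theorem 6.3

We build an instance that must be solved in $\Theta(d)$ stages, each requiring an accurate linear measurement of some group's secret vector. A method with a small budget must pass some stage cheaply. Branching its execution then produces $\Theta(d)$ nearly independent measurements of a single secret, more than privacy allows.

**Step 1: The instance.** Let $k=\lfloor d/2\rfloor$ and write $w=(p,q)\in\mathbb R^k\times\mathbb R^k$, ignoring a spare coordinate if $d$ is odd. Rescale so that $R=70k$, and put $\alpha=11kr=770k^2e^{-\Lambda}\le1$. Let $N=2^J$ be the largest power of two not exceeding $k/300$, and let $S=3N$.

Independently draw standard Gaussian vectors $z_1,\dots,z_k$ and uniform unit vectors $x_1,\dots,x_S$, all in $\mathbb R^k$. Define

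$$\begin{aligned}
\phi_0(w)&=\operatorname{dist}\big(p,\{p':\|p'\|\le7,\ p'_1\ge2\}\big),\\
\psi_j(w)&=(|q_j-\langle z_j,p\rangle|-\alpha)_+ &&(1\le j\le k),\\
\phi_s(w)&=(|\langle x_s,p\rangle|-\alpha)_+ &&(1\le s\le S).
\end{aligned}$$

With $K_s=(16/\alpha)^{S-s}C/\alpha$, let

$$h_j^{(s)}=\max\{K_0\phi_0,\ K_0\psi_j,\ K_1\phi_1,\dots,K_s\phi_s\}.$$

These functions are convex and nonnegative. The dataset $\mathcal D_s$ contains

$$B=\min\left\{\lfloor n/k\rfloor,\ \left\lfloor\sqrt{\frac{N\Lambda}{8(J+1)\rho}}\right\rfloor\right\}\ge1$$

copies of each $h_j^{(s)}$, and its remaining losses are zero. The actual input is $\mathcal D_S$.

Let $\Pi$ be the orthogonal projection onto the complement of the span of the $x_s$, and let $e_1$ be the first coordinate vector. We have $\mathbb E(1-\|\Pi e_1\|^2)=S/k\le0.01$. By Markov's inequality, with probability at least $0.97$,

$$\|\Pi e_1\|^2\ge\tfrac12\qquad\text{and}\qquad\sum_j\|z_j\|^2\le100k^2.$$

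On this event, take $p^*=6\Pi e_1$ and $q_j^*=\langle z_j,p^*\rangle$. All losses vanish on the ball of radius $r$ around $(p^*,q^*)$, and this ball lies within distance $60k+7\le R$ of the origin. Thus $\mathrm{OPT}=0$.

**Step 2: Stages.** Call $w$ an *$s$-exit* if

$$\phi_0(w)<1,\qquad\min_j\psi_j(w)<\alpha,\qquad\phi_1(w),\dots,\phi_s(w)<\alpha.$$

If $w$ is not an $s$-exit, then $h_j^{(S)}=h_j^{(s)}$ near $w$ for every $j$. To see this, let $s'>s$ and note that $\phi_{s'}\le\|p\|\le7+\phi_0$.

- If $\phi_0\ge1$, then $K_{s'}\phi_{s'}\le8K_{s'}\phi_0<K_0\phi_0$.
- If $\phi_0<1$, then $K_{s'}\phi_{s'}\le8K_{s+1}=\alpha K_s/2$, whereas $h_j^{(s)}\ge\alpha K_s$.

In both cases the later terms are strictly dominated, and by continuity they remain so near $w$.

Likewise, if $w$ is not an $S$-exit, then every $h_j^{(S)}(w)\ge C$, so $f^C(w)\ge CkB/n$. This has the order claimed in the theorem. It therefore suffices to show that the output is an $S$-exit with probability less than $0.1$. Averaging over the instances with $\mathrm{OPT}=0$ then gives the result. Suppose instead that this probability is at least $0.1$.

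We can generate the execution in stages. Stage $s$ draws $x_s$ and continues the method on $\mathcal D_s$ until the pending query is an $s$-exit. That query passes, unanswered, to the next stage. A stage may use no rounds. By the local agreement just proved, this has the law of the true execution. If the output is an $S$-exit, all $S$ stages are completed.

The *cost* of a stage is the sum of $\rho_t$ over the messages it releases.

**Step 3: A cheap window.** For $i\in\{0,\dots,N-1\}$, divide the first $2N+i-1$ stages into consecutive blocks labeled $J,J-1,\dots,0$. Block $J$ has $N+i$ stages, and block $h<J$ has $2^h$ stages. Let

$$W_i=\sum_{h=0}^J2^{-h}\,\mathrm{cost}(\text{block }h).$$

A given stage lies in block $h$ for at most $2^h$ values of $i$. Hence $\sum_iW_i\le(J+1)\rho$ whenever all stages are completed.

Let $E_{i,j}$ be the event that these blocks are completed, that $W_i\le(J+1)\rho/N$, and that the exit of block $0$ has $\psi_j<\alpha$. There are $Nk$ such events, and they cover the event of success. Fix $i$ and $j$ with

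$$\mathbb P(E_{i,j})\ge\frac1{10Nk}\ge k^{-2}.$$

**Step 4: Branching.** Draw the vectors $z_1,\dots,z_k$ and run block $J$. After every block except block $0$, make two copies of the state and continue them independently, with fresh directions $x_s$ and fresh randomness. This produces a binary tree with $N$ leaves, in which every root-to-leaf path has the law of the original execution.

Applying Jensen's inequality at each branching shows that $E_{i,j}$ holds on all $N$ paths with probability at least $k^{-2N}$.

A node that runs block $h$ lies on $2^h$ paths. The cost of the whole tree is thus the sum of $W_i$ over all paths. On the event just described, it is at most $(J+1)\rho$.

**Step 5: The leaves span a large volume.** For each node, collect the $p$-parts of the exits at the leaves below it as the columns of a matrix. At a leaf $p_1>1$, so $V\ge\log(1/\alpha)$.

Consider sibling nodes with $m=2^h$ leaves each, and let $P,P'$ be their matrices. Let $X$ have as rows the $m$ directions drawn in the second sibling's own block. Then $X$ is independent of $P$. Every exit below the second sibling satisfies the constraints of that block, so all entries of $XP'$ lie in $[-2\alpha,2\alpha]$. Lemma A.4 therefore applies at this pair.

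Generate the tree depth first, drawing a node's directions when the node starts. Set $Y=1$ for any pair at which an unfinished stage leaves $P$ undefined. The sum of $m$ over all sibling pairs is $JN/2$. Successive conditioning then gives

$$\mathbb E\prod Y^{-1/2}\le k^{JN/2},\qquad\text{so}\qquad\mathbb P\Big(\prod Y\le k^{-7JN}\Big)\le k^{-3JN}\le\tfrac12k^{-2N}.$$

Now sum Lemma A.4 over the tree, using $4m\le k$. With probability at least $\frac12k^{-2N}$, the tree is completed at cost at most $(J+1)\rho$, and its leaf queries $(p^{(l)},q^{(l)})$ satisfy

$$V([p^{(1)},\dots,p^{(N)}])\ge V_0:=N\log\frac1\alpha-8JN\log k,\qquad\max_l\big|q_j^{(l)}-\langle z_j,p^{(l)}\rangle\big|\le2\alpha.\tag{8}$$

**Step 6: A contradiction with privacy.** The tree contains at most $(J+2)N$ stages. Call the list of rounds at which they end the *schedule*. There are at most $Q^{(J+2)N}$ schedules. Hence some fixed schedule of cost at most $(J+1)\rho$ occurs together with (8) with probability at least

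$$\pi=\tfrac12k^{-2N}Q^{-(J+2)N}.$$

Consider the experiment that ends every stage at its scheduled round, whether or not the pending query is an exit. It agrees with the previous experiment whenever that schedule occurs. It therefore also satisfies (8) with probability at least $\pi$.

Conditional on all the vectors $z$ and $x$, this experiment is an adaptive composition with total budget at most $(J+1)\rho$. Replace group $j$ by zero losses in every dataset it uses. By group privacy, the two resulting laws have divergence $D_2\le2B^2(J+1)\rho$.

After the replacement, the leaf queries are independent of $z_j$. For fixed $P\in\mathbb R^{k\times N}$ and $y\in\mathbb R^N$, a Gaussian integral gives

$$\mathbb P\big(\|P^\top z_j-y\|_\infty\le2\alpha\big)\le e^{2N}\,\mathbb E\,e^{-\|P^\top z_j-y\|^2/(2\alpha^2)}\le e^{2N-V(P)}.$$

So (8) has probability at most $e^{2N-V_0}$ after the replacement. Lemma A.1(3) yields

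$$\pi^2\le\exp\big(2B^2(J+1)\rho+2N-V_0\big).$$

Taking logarithms, and choosing $c'$ large enough,

$$2B^2(J+1)\rho\ge N\Big(\log\frac1\alpha-16J\log(kQ)\Big)\ge\frac{N\Lambda}2.$$

By the definition of $B$, the left side is at most $N\Lambda/4$. This contradiction proves the theorem. ∎
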